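# Optimal Convex Programs and Thresholding Rules for Joint Antenna Selection and Precoding in Gaussian Massive MISO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antennas in a massive multiple-input single-output (MISO) downlink can be selected by solving a convex program and discarding the weak entries of its solution. We ask which program should be solved, and how its solution should be rounded. We consider real i.i.d. Gaussian channels and BPSK symbols in the proportional regime, with limits on radio frequency chains, peak power and average power. The program may combine any channel-independent convex loss and convex penalty. The rounding may be any measurable function of the primal-dual solution. Two technical conventions apply: a random ridge weight below $e^{-3\sqrt n}$ is added, and primal or dual norms outside $[e^{-\sqrt n},e^{\sqrt n}]$ are excluded, where $n$ is the number of antennas. We determine the largest asymptotic signal-to-noise-and-distortion ratio (SINAD) in this class. It is attained by least squares with a reversed Huber penalty on a box, followed by thresholding and a piecewise affine map. When the average power limit is redundant, the penalty reduces to a multiple of the $\ell_1$ norm on a box. No tuning of the thresholded $\ell_1$-norm precoder attains the optimum. One further gradient-based step beats the entire class.

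## I. Introduction

A base station with fewer radio frequency (RF) chains than antennas must transmit sparse vectors. Since finding the best sparse vector is a combinatorial problem, convex surrogates are used [2]. Ma, Kammoun, Alouini and Al-Naffouri [1] observed that the surrogate need not produce all the sparsity by itself. They solve a box-constrained least squares problem with $\ell_1$ and ridge penalties, threshold the solution, and compute the limiting SINAD with a new Gaussian min-max theorem.

Once the solution is going to be post-processed, the usual reason for choosing the $\ell_1$ norm disappears. The program no longer has to return a sparse vector, or even a good precoder. It is therefore natural to optimize the loss, the penalty and the rounding together. We do so for real Gaussian channels, under the conventions of Definition 1, with the following results.

1. No convex-then-round precoder asymptotically exceeds a constant $\Gamma^\star$, given by a maximization over five scalars. No separability, symmetry or smoothness is assumed.
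2. An explicit design attains $\Gamma^\star$. If only RF chains and peak power are limited, it uses the program of [1] without its ridge term, followed by a different rounding. Under an average power limit, a quadratic term may be needed, and it acts only on large entries.
3. The precoder of [1] stays strictly below $\Gamma^\star$ for every tuning, and $\Gamma^\star$ is strictly below the combinatorial optimum.

The closest works analyze fixed designs. Besides [1], these are the studies of a box-constrained program followed by one-bit quantization in [3] and [4]. The latter reports numerically that the ridge term is best omitted. Optimal quantized *linear* precoders are derived in [5]. In statistical estimation, optimal convex losses and penalties are studied in [6]–[8], from which we borrow the idea of optimizing over proximal maps. The reversed Huber penalty is due to Owen [9], and it arises as a relaxation of sparse ridge regression in [10].

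The difficulty specific to our question is that the rounding and its support are unknown, so the design problem is not convex. A general penalty may also treat different antennas differently, which could in principle give a time-sharing gain. We exclude this gain by proving that every Lagrangian of the problem with positive multipliers has a unique minimizer.

To reach the scalar problem we use a Kac–Rice computation, proved in full below. Such computations were applied to empirical risk minimization in [11], [12], and a related coarea argument appears in [13].

Section II gives the model, Section III the upper bound, and Section IV the optimal design. Section V concludes. Proofs are in the appendices.

**Notations.** $Z$ is a standard Gaussian variable with density $\phi$ and tail function $Q$. We write $\mathbb E f$ for $\mathbb E f(Z)$. The set of nondecreasing $L$-Lipschitz functions on $\mathbb R$ is $\mathcal M_L$. The projector onto $\mathbf x^\perp$ is $\mathbf P_{\mathbf x}^\perp$. The positive constants $C$ and $c_0$ may change between occurrences.

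## II. System model

A base station with $n$ antennas sends $\mathbf f\in\mathbb R^n$. The $m$ users receive $\mathbf H\mathbf f$ plus independent Gaussian noise of variance $\sigma^2$. The vector $\mathbf f$ is *feasible* if
$$\|\mathbf f\|_0\le k,\qquad \|\mathbf f\|_\infty\le\sqrt P,\qquad \|\mathbf f\|^2\le nP_b .$$

**Assumption 1.** The dimensions grow with $m/n=\delta$ and $k=\lfloor\kappa n\rfloor$. The parameters $\kappa\in(0,1)$ and $\delta,P,P_b,\sigma\in(0,\infty)$ are fixed.

**Assumption 2.** The entries of $\mathbf H$ are i.i.d. $\mathcal N(0,1/n)$. The symbol vector $\mathbf s\in\{\pm1\}^m$ is independent of $\mathbf H$, and we condition on it.

Both assumptions hold throughout. The average power limit is redundant when $P_b\ge\kappa P$.

**Definition 1 (Convex-then-round precoder).** Let $\ell$ and $R$ be closed proper convex functions on $\mathbb R^m$ and $\mathbb R^n$, and let $F$ be a Borel map with feasible values. All three may depend on $n$ and $\mathbf s$, but not on $\mathbf H$. The precoder solves
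$$\min_{\mathbf x}\ \ell(\mathbf H\mathbf x)+R(\mathbf x)+\frac\theta2\|\mathbf x\|^2, \tag{1}$$
where $\theta$ is an independent uniform variable on $[0,e^{-3\sqrt n}]$. A *solution* is a tuple $\mathbf t=(\mathbf x,\mathbf v,\mathbf y,\mathbf u)$ with
$$\mathbf v\in\partial R(\mathbf x),\quad -\mathbf u\in\partial\ell(\mathbf y),\quad \mathbf y=\mathbf H\mathbf x,\quad \mathbf H^T\mathbf u=\mathbf v+\theta\mathbf x. \tag{2}$$
It is *regular* if $\|\mathbf x\|$ and $\|\mathbf u\|$ lie in $[e^{-\sqrt n},e^{\sqrt n}]$. The transmitted vector is $\mathbf f=F(\mathbf t)$.

Since $\ell$ and $R$ may be infinite, convex constraints on $\mathbf x$ and on $\mathbf H\mathbf x$ are included. The weight $\theta$ breaks ties, and our proof also uses its randomness.

**SINAD.** With the useful gain $A=\mathbf s^T\mathbf H\mathbf f/m$, we set
$${\rm SINAD}(\mathbf f)=\frac{A^2}{\frac1m\|\mathbf H\mathbf f-A\mathbf s\|^2+\sigma^2}.$$

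## III. The limit of antenna selection via convex programming

### A. The scalar optimization problem

Call $f:\mathbb R\to\mathbb R$ feasible if $|f|\le\sqrt P$, $\mathbb Ef^2\le P_b$ and $\mathbb P[f(Z)\ne0]\le\kappa$. With $b=\mathbb E[Zf]$, define
$$\Gamma(f,\eta)=\frac{b^2(\delta-\mathbb E\eta^2)}{\mathbb E(\delta f-b\eta)^2+\delta^2\sigma^2},\qquad
\Gamma^\star=\sup_{f\text{ feasible},\ \eta\in\mathcal M_1}\Gamma(f,\eta). \tag{3}$$
Here $\eta$ represents the solution of the program and $f$ the transmitted signal. Clearly $0<\Gamma^\star\le P_b/(\delta\sigma^2)$. Let $z_\kappa=Q^{-1}(\kappa/2)$.

**Proposition 1.** The supremum in (3) is attained by odd functions given for $z>0$ by
$$\eta^\star(z)=\min\{(z-a)_+,\,c^\star z,\,B\},\qquad
f^\star(z)=\min\{\sqrt P,\ \mu_1\eta^\star(z)+\mu_2z\}\,\mathbf 1_{\{z>z_\kappa\}}, \tag{4}$$
where $0\le a<z_\kappa$, $0<c^\star\le1$, $0<B<\infty$, $\mu_1\in[0,\infty)$ and $\mu_2\in[0,\infty]$. Moreover:

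1. $f^\star$ jumps at $z_\kappa$, $\eta^\star$ has slope one near $z_\kappa$, and $f^\star=\sqrt P$ wherever $\eta^\star=B$.
2. $\mathbb E(\eta^\star)^2<\delta$ and $\mathbb E[Z\eta^\star]<\delta$.
3. If $P_b\ge\kappa P$, one can take $c^\star=1$.

*Proof.* See Appendix B.

### B. An upper bound for all convex programs

**Theorem 1 (Upper bound).** For every $\epsilon>0$ there are $c_0$ and $n_0$, depending only on $\epsilon,\delta,\kappa,P,P_b,\sigma$, such that for all $n\ge n_0$ and all $(\ell,R,F)$ as in Definition 1,
$$\mathbb P\big[\text{some regular solution }\mathbf t\text{ has }{\rm SINAD}(F(\mathbf t))\ge\Gamma^\star+\epsilon\big]\le e^{-c_0n}.$$

*Proof.* See Appendix C.I.

## IV. Optimal joint antenna selection and precoding via thresholding

### A. Choice of the program and of the rounding

From the pair (4), define
$$\tau^\star=\big(\delta-\mathbb E(\eta^\star)^2\big)^{-1/2},\quad \beta^\star=\tau^\star\big(\delta-\mathbb E[Z\eta^\star]\big),\quad \lambda_1=\beta^\star a,\quad \lambda_2=\frac{\beta^\star(1-c^\star)}{\tau^\star c^\star}.$$
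Let $r$ be the reversed Huber penalty on a box,
$$r(x)=\int_0^{|x|}\max(\lambda_1,\lambda_2t)\,dt\quad\text{for }|x|\le\tau^\star B,\qquad r(x)=+\infty\quad\text{otherwise}.$$
Define the amplitude map
$$\varrho(t)=\min\Big\{\sqrt P,\ \frac{\mu_1t}{\tau^\star}+\mu_2\max\Big(a+\frac t{\tau^\star},\frac t{c^\star\tau^\star}\Big)\Big\},$$
with $\varrho\equiv\sqrt P$ if $\mu_2=\infty$. The precoder $\mathbf f^{\rm opt}$ is computed in three steps.

1. Solve (1) with $\ell(\mathbf y)=\frac12\|\mathbf y-\mathbf s\|^2$ and $R(\mathbf x)=\sum_jr(x_j)+\frac1n\|\mathbf x\|_1$. The last term only ensures regularity when $\lambda_1=0$.
2. Replace the $k$ entries of largest magnitude by ${\rm sign}(x_j)\varrho(|x_j|)$, and set the others to zero.
3. If the squared norm exceeds $nP_b$, scale the vector down to that value.

**Theorem 2 (Optimal precoder).** The solution in step 1 is regular with probability tending to one, and ${\rm SINAD}(\mathbf f^{\rm opt})\to\Gamma^\star$ in probability. If $P_b\ge\kappa P$, one can take $r(x)=\lambda_1|x|$ on the box, with $\lambda_1\ge0$, and $\varrho$ affine up to clipping.

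*Proof.* See Appendix C.II.

### B. Comparison with the thresholded $\ell_1$-norm precoder

By [1, Corollary 5], the limiting SINAD of the thresholded $\ell_1$-norm precoder is $\Gamma(f,\eta)$ with
$$\eta=X/\tau,\qquad f=X\,\mathbf 1_{\{|X|\ge t_x\}}. \tag{5}$$
Here $\tau$ is the fixed-point parameter of [1], $0\le t_x<\sqrt P$ is the threshold, and $X$ is a soft-thresholding function of slope at most $\tau$, clipped at $\pm\sqrt P$.

**Corollary 1.** Every pair (5) with $f$ feasible has $\Gamma(f,\eta)<\Gamma^\star$.

Under an average power limit, changing the rounding is not always enough.

**Corollary 2.** If $\kappa-P_b/P>\sqrt{\delta P/(2\pi\sigma^2)}$, then no maximizer of (3) has $\eta(z)={\rm sign}(z)\min\{(|z|-a)_+,B\}$ with $a\ge0$ and $B<\infty$. In particular, the quadratic part of $r$ is then present.

*Proofs.* See Appendix B.V.

### C. Beyond a single convex program

The rounding in Definition 1 cannot use the channel again. One more product with each of $\mathbf H$ and $\mathbf H^T$ already breaks the bound.

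**Theorem 3.** There are constants $A_0,\epsilon_0>0$ and $\epsilon_1\in(0,1)$ with the following property. Let $\mathbf e=\mathbf H^T(\mathbf H\mathbf f^{\rm opt}-A_0\mathbf s)$, and multiply $f_j^{\rm opt}$ by $1-\epsilon_1$ whenever $f^{\rm opt}_je_j>0$. The resulting vector is feasible, and its SINAD exceeds $\Gamma^\star+\epsilon_0$ with probability tending to one.

*Proof.* See Appendix C.III.

## V. Conclusion

We found the largest asymptotic SINAD available from one convex program followed by a rounding, together with a design that attains it. Least squares is an optimal loss. The $\ell_1$ norm on a box is an optimal penalty when only RF chains and peak power are limited. The results concern real i.i.d. Gaussian channels and the conventions of Definition 1. They do not identify the smallest bit error rate, since a non-quadratic loss can make the distortion non-Gaussian.

## Appendix A. The law of the channel given a solution

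For a tuple $\mathbf t$ with $\mathbf x,\mathbf u\ne0$, put
$$\alpha=\frac{\|\mathbf x\|}{\sqrt n},\quad\beta=\frac{\|\mathbf u\|}{\sqrt n},\quad\bar{\mathbf x}=\frac{\mathbf x}\alpha,\quad\bar{\mathbf u}=\frac{\mathbf u}\beta,\quad\rho=\frac{\mathbf u^T\mathbf y}{n\alpha\beta},\quad\mathbf G=\mathbf P_{\mathbf u}^\perp\mathbf H\mathbf P_{\mathbf x}^\perp .$$
Let $\mathbb G_{\mathbf t}$ be the law of $\mathbf P_{\mathbf u}^\perp\tilde{\mathbf H}\mathbf P_{\mathbf x}^\perp$, where $\tilde{\mathbf H}$ is a fresh copy of the channel. Set $M=2+\sqrt\delta$, so that $\|\mathbf H\|\le M$ except with probability $e^{-n/2}$. A *test function* is a pseudo-Lipschitz function of order two on $\mathbb R^2$.

**Proposition 2.** Fix $\epsilon,c_1>0$ and finitely many test functions $\Lambda$. Let $(\mathcal B_{\mathbf t})$ be a jointly Borel family of sets with $\mathbb G_{\mathbf t}(\mathcal B_{\mathbf t})\le e^{-c_1n}$. For large $n$, the following holds with probability at least $1-e^{-c_0n}$, with constants independent of $\ell$ and $R$.

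We have $\|\mathbf H\|\le M$. Every regular solution has $\mathbf G\notin\mathcal B_{\mathbf t}$, and admits $\omega_1,\omega_2\in(0,C]$ with $|\omega_2-\omega_1-\rho|\le n^{-2}$ such that the vectors
$$\boldsymbol\xi=\omega_1\bar{\mathbf x},\qquad\mathbf z=\mathbf H^T\bar{\mathbf u}+\boldsymbol\xi,\qquad\mathbf w=\mathbf H\bar{\mathbf x}-\omega_2\bar{\mathbf u}$$
satisfy
$$\frac1n\sum_j\Lambda(z_j,\xi_j)\ge\inf_{\eta\in\mathcal M_1}\mathbb E\Lambda(Z,\eta(Z))-\epsilon\quad\text{for each }\Lambda, \tag{6}$$
$$\big|\|\mathbf w\|^2/m-1\big|\le\epsilon,\qquad|\mathbf s^T\mathbf w|/m\le\epsilon. \tag{7}$$

**Organization of the proof.** We parametrize $(\mathbf H,\theta)$ by $(\mathbf t,\mathbf G)$ and split the Jacobian into homogeneous parts. Each part is then dominated by a Gaussian density in its own coordinates.

### A.I. Proof of Proposition 2

*Step 1: Coordinates.* Given positive constants $\alpha_0,\beta_0,\omega_1,\omega_2$, put
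$$\boldsymbol\zeta=\mathbf v/\beta_0+\omega_1\mathbf x/\alpha_0,\qquad\boldsymbol\zeta'=\mathbf y/\alpha_0-\omega_2\mathbf u/\beta_0 .$$
By Minty's parametrization, these are global bi-Lipschitz coordinates on the set of tuples satisfying the two inclusions in (2). The maps $\pi:\boldsymbol\zeta\mapsto\omega_1\mathbf x/\alpha_0$ and $\pi':\boldsymbol\zeta'\mapsto-\omega_2\mathbf u/\beta_0$ are proximal maps. Hence they are monotone and $1$-Lipschitz. Almost everywhere, their Jacobians $\mathbf J,\mathbf J'$ are symmetric with spectrum in $[0,1]$.

*Step 2: The area formula.* The two equations in (2) are equivalent to
$$\mathbf H=\frac{\mathbf y\mathbf x^T}{\|\mathbf x\|^2}+\frac{\mathbf u(\mathbf P_{\mathbf x}^\perp\mathbf v)^T}{\|\mathbf u\|^2}+\mathbf G,\qquad\theta=\frac{\mathbf u^T\mathbf y-\mathbf x^T\mathbf v}{\|\mathbf x\|^2}, \tag{8}$$
with $\mathbf G\mathbf x=0$ and $\mathbf G^T\mathbf u=0$. This defines a locally Lipschitz map $(\boldsymbol\zeta,\boldsymbol\zeta',\mathbf G)\mapsto(\mathbf H,\theta)$ between spaces of dimension $mn+1$.

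To compute its Jacobian, let $(\mathbf H,\theta)$ be free and put $\mathbf e=(\mathbf v+\theta\mathbf x-\mathbf H^T\mathbf u,\ \mathbf y-\mathbf H\mathbf x)$. The map $(\boldsymbol\zeta,\boldsymbol\zeta',\mathbf H,\theta)\mapsto(\mathbf H,\theta,\mathbf e)$ has Jacobian
$$\mathcal D=\alpha_0^m\beta_0^n\det\begin{pmatrix}\mathbf I-\mathbf J+\theta'\mathbf J&\mathbf H^T\mathbf J'/\omega_2\\-\mathbf H\mathbf J/\omega_1&\mathbf I-\mathbf J'\end{pmatrix},\qquad\theta'=\frac{\theta\alpha_0}{\omega_1\beta_0}.$$
For fixed $\mathbf t$, the affine map $(\mathbf H,\theta)\mapsto(\mathbf G,\mathbf e)$ has Jacobian $\|\mathbf x\|^{m+1}\|\mathbf u\|^{n-1}$. The Jacobian of $(\boldsymbol\zeta,\boldsymbol\zeta',\mathbf G,\mathbf e)\mapsto(\mathbf H,\theta,\mathbf e)$ is the ratio of these two quantities. This map preserves $\mathbf e$, so its restriction (8) to $\mathbf e=0$ has the same Jacobian.

By the area formula [14, Theorem 3.2.5], the probability of the image of a set is at most the integral over that set of the density times the Jacobian. We also have $n\|\mathbf H\|_F^2=S+n\|\mathbf G\|_F^2$, where
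$$S=\|\mathbf H^T\bar{\mathbf u}\|^2+\|\mathbf H\bar{\mathbf x}\|^2-n\rho^2 .$$
Thus the probability that $\|\mathbf H\|\le M$ and some regular solution has $(\mathbf t,\mathbf G)\in\mathcal E$ is at most
$$e^{C\sqrt n}\int_{\mathcal E}\frac{e^{-S/2}}{(2\pi)^{(m+n)/2}}\,\frac{\mathcal D}{\alpha^m\beta^n}\ d\mathbb G_{\mathbf t}\,d\boldsymbol\zeta\,d\boldsymbol\zeta'. \tag{9}$$
The prefactor absorbs $\beta/\alpha$ and the density of $\theta$. All integrals are restricted to regular tuples with $\|\mathbf H\|\le M$ and $0\le\theta\le e^{-3\sqrt n}$.

*Step 3: Splitting the Jacobian.* Work in eigenbases of $\mathbf J$ and $\mathbf J'$. Multilinearity in the columns gives $\mathcal D=\sum_{j=0}^{\min(m,n)}\mathcal D_j$, where
$$\mathcal D_j=\frac{\alpha_0^m\beta_0^n}{(\omega_1\omega_2)^j}\sum_{|I|=|I'|=j}w_{I,I'}\det(\mathbf H_{I',I})^2,$$
$$w_{I,I'}=\prod_{i\in I}J_i\prod_{i\notin I}(1-J_i+\theta'J_i)\prod_{i\in I'}J'_i\prod_{i\notin I'}(1-J'_i).$$
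The weights are nonnegative and sum to at most $(1+\theta')^n$.

The term $\mathcal D_j$ is the part of $\mathcal D$ that is homogeneous of degree $2j$ in $\mathbf H$. Changing the constants in Step 1 multiplies $\mathcal D$ by the Jacobian of the coordinate change, which does not involve $\mathbf H$. Therefore each measure $\mathcal D_j\,d\boldsymbol\zeta\,d\boldsymbol\zeta'$ is independent of those constants, and we may choose them separately for each $j$.

*Step 4: Integration over $\mathbf G$.* If $\psi$ is affine and $\tilde{\mathbf a}\sim\mathcal N(0,\mathbf I/n)$, Cauchy–Schwarz gives $\psi(\mathbf a)^2\le(1+n\|\mathbf a\|^2)\,\mathbb E\psi(\tilde{\mathbf a})^2$. A minor of $\mathbf H$ is affine in each of the two rank-one terms of (8), whose norms are at most $M$. Applying the inequality twice yields
$$\det(\mathbf H_{I',I})^2\le(1+nM^2)^2\,\mathbb E\big[\det(\tilde{\mathbf H}_{I',I})^2\ \big|\ \mathbf P_{\mathbf u}^\perp\tilde{\mathbf H}\mathbf P_{\mathbf x}^\perp=\mathbf G\big].$$
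The variable $n^j\det(\tilde{\mathbf H}_{I',I})^2$ is distributed as a product of independent $\chi^2_1,\dots,\chi^2_j$ variables. Its $L^2$ norm is $j!\sqrt{(j+1)(j+2)/2}$. By Cauchy–Schwarz and Jensen's inequality, for every set $\mathcal B$,
$$\int_{\mathcal B}\mathcal D_j\,d\mathbb G_{\mathbf t}\le Cn^3(1+\theta')^n\alpha_0^m\beta_0^n\,\frac{j!}{(n\omega_1\omega_2)^j}\,\mathbb G_{\mathbf t}(\mathcal B)^{1/2}. \tag{10}$$

*Step 5: Choice of the constants.* Partition the range of $(\log\alpha,\log\beta,\rho)$ into polynomially many cubes of side $n^{-2}$. For the cube centered at $(\log\alpha_0,\log\beta_0,\rho_0)$ and the index $j$, choose $\omega_1,\omega_2>0$ with
$$\omega_2-\omega_1=\rho_0,\qquad n\omega_1\omega_2=j+1 .$$
Then $\omega_1,\omega_2\in[c_0/n,C]$ and $(1+\theta')^n\le2$. The vectors $\mathbf z,\boldsymbol\xi,\mathbf w$ have norm $O(\sqrt n)$, and they differ from $\boldsymbol\zeta,\pi(\boldsymbol\zeta),\boldsymbol\zeta'$ by $O(n^{-3/2})$. Expanding squares gives
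$$S=\|\mathbf z\|^2+\|\mathbf w\|^2-n(\rho+\omega_1-\omega_2)^2-2n\omega_1\omega_2=\|\boldsymbol\zeta\|^2+\|\boldsymbol\zeta'\|^2-2(j+1)+O(1).$$
By Stirling's formula, $e^{j+1}j!/(j+1)^j\le e\sqrt{j+1}$. In view of (10), this cube and index contribute to (9) at most
$$e^{C\sqrt n}\ \mathbb E\big[\mathbb G_{\mathbf t}(\mathcal E_{\mathbf t})^{1/2}\big]. \tag{11}$$
Here $(\boldsymbol\zeta,\boldsymbol\zeta')$ is now standard Gaussian, and $\mathcal E_{\mathbf t}$ is the section of the restricted domain.

*Step 6: Conclusion.* Let $\mathcal E$ be the set where the assertion fails. On it, either $\mathbf G\in\mathcal B_{\mathbf t}$, or one of (6), (7) fails for the $\omega_1,\omega_2$ of Step 5. In the second case it also fails for $(\boldsymbol\zeta,\pi(\boldsymbol\zeta),\boldsymbol\zeta')$ with tolerance $\epsilon/2$.

For (7), this has exponentially small Gaussian probability. For (6), the map $\zeta_i\mapsto\pi_i(\boldsymbol\zeta)$ belongs to $\mathcal M_1$ when the other coordinates are fixed. Hence the mean of $\frac1n\sum_i\Lambda(\zeta_i,\pi_i(\boldsymbol\zeta))$ is at least the infimum in (6).

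If the restricted domain is nonempty, then $\|\pi(0)\|\le C\sqrt n$. The gradient of this average is then at most $Cn^{-1/2}(1+\|\boldsymbol\zeta\|/\sqrt n)$. Gaussian concentration, after truncation at $\|\boldsymbol\zeta\|\le2\sqrt n$, makes a deviation of $\epsilon/2$ exponentially unlikely. So (11) is at most $e^{C\sqrt n-c_0n}$, and we sum over cubes and indices. ∎

### A.II. The SINAD of a rounded solution

**Lemma 1.** Let $\mathbf f=F(\mathbf t)$, $b=\mathbf z^T\mathbf f/n$ and $\varsigma=\mathbf s^T\bar{\mathbf u}/n$. In Proposition 2 we may also require that, up to errors $O(\epsilon)$,
$$A=\frac{b\varsigma}\delta,\qquad\varsigma^2\le\delta-\omega_1^2,\qquad{\rm SINAD}(\mathbf f)\le\frac{b^2(\delta-\|\boldsymbol\xi\|^2/n)}{\|\delta\mathbf f-b\boldsymbol\xi\|^2/n+\delta^2\sigma^2}. \tag{12}$$
If the second relation is an equality up to $O(\epsilon)$, then so is the third.

*Proof.* Put $f_\parallel=\bar{\mathbf x}^T\mathbf f/n$. The definitions give
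$$\mathbf H\mathbf f=\big(b+O(n^{-2})\big)\bar{\mathbf u}+f_\parallel\mathbf w+\mathbf G\mathbf f,\qquad\bar{\mathbf u}^T\mathbf w/n=-\omega_1+O(n^{-2}).$$
Under $\mathbb G_{\mathbf t}$, the vector $\mathbf G\mathbf f$ is isotropic Gaussian on $\mathbf u^\perp$ with variance $f_\perp^2=\|\mathbf f\|^2/n-f_\parallel^2$. We can therefore choose $\mathcal B_{\mathbf t}$ so that, outside it, $\|\mathbf G\mathbf f\|^2/m=f_\perp^2+O(\epsilon)$ and the components of $\mathbf G\mathbf f$ along $\mathbf s$ and $\mathbf y$ have length at most $\epsilon\sqrt m$.

Since $\mathbf w^T\mathbf G\mathbf f=\mathbf y^T\mathbf G\mathbf f/\alpha$, (7) now gives the formula for $A$, as well as
$$\frac{\|\mathbf H\mathbf f\|^2}m=\frac{b^2}\delta+\frac{\|\mathbf f\|^2}n-\frac{2b\omega_1f_\parallel}\delta+O(\epsilon)=\frac{b^2(\delta-\omega_1^2)}{\delta^2}+\frac1n\Big\|\mathbf f-\frac b\delta\boldsymbol\xi\Big\|^2+O(\epsilon).$$
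The bound on $\varsigma$ is Bessel's inequality for $\bar{\mathbf u}$ and the nearly orthogonal pair $\mathbf s,\mathbf w$. Finally, ${\rm SINAD}=A^2/(\|\mathbf H\mathbf f\|^2/m-A^2+\sigma^2)$ increases with $A^2$ at fixed $\|\mathbf H\mathbf f\|$. ∎

## Appendix B. Study of the scalar optimization problem

Write $h=\sqrt P$, and let ${\rm clip}$ be the projection onto $[-h,h]$. The *moments* of a pair $(f,g)$ are
$$b=\mathbb E[Zf],\quad p=\mathbb Ef^2,\quad q=\mathbb P[f\ne0],\quad d=\mathbb E(f-g)^2 .$$
For $\Gamma>0$ and $\gamma=\Gamma/(1+\Gamma)$, set
$$\Delta_\Gamma=b^2/\delta-\gamma(p+\Gamma d)-\Gamma\sigma^2 .$$
Changing the sign of $f$ leaves (3) unchanged, so we take $b>0$. Completing a square shows that
$$\Gamma(f,\eta)-\Gamma\ \text{ has the sign of }\ \Delta_\Gamma(f,L\eta),\qquad\text{where }L=b/(\gamma\delta). \tag{13}$$
In particular, for feasible $f$ and $g\in\mathcal M_{b/(\gamma\delta)}$,
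$$\Delta_\Gamma(f,g)\ge0\ \Rightarrow\ \Gamma\le\Gamma^\star,\qquad\Delta_\Gamma(f,g)>0\ \Rightarrow\ \Gamma<\Gamma^\star. \tag{14}$$

### B.I. Projection onto $\mathcal M_L$

**Lemma 2.** Let $f$ be nondecreasing with $|f|\le h$, and let $g$ be its $L^2(\phi)$ projection onto $\mathcal M_L$. Put $D=f-g$ and $W(z)=\int_z^\infty D\phi$. Then:

1. $|g|\le h$, $W\ge0$ and $\mathbb E[Zg]\le\mathbb E[Zf]$.
2. The components of $\{W>0\}$, called *ramps*, are bounded, and $g'=L$ on them.
3. At each zero of $W$, the function $f$ is continuous and equals $g$.

*Proof.* Clipping $g$ shows that $|g|\le h$, and adding constants shows that $W(-\infty)=0$. For every $\tilde g\in\mathcal M_L$,
$$0\ge\mathbb E[D(\tilde g-g)]=\int W(\tilde g'-g').$$
Hence $g'=L$ on $\{W>0\}$ and $g'=0$ on $\{W<0\}$. Ramps are bounded because $g$ is.

On a component of $\{W<0\}$, $D$ would be nondecreasing and $W$ would vanish at both ends. This forces $W\ge0$ there, a contradiction. So $W\ge0$, and $\mathbb E[ZD]=\int W\ge0$. At a zero $z$ of $W$ we get $D(z+)\le0\le D(z-)$. Monotonicity of $f$ makes both limits zero. ∎

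### B.II. Uniqueness for the Lagrangian

**Lemma 3.** For $K,c,\nu,L>0$, the functional $\mathcal J=Kd+p-2cb+\nu q$ has a unique minimizer, up to null sets, over $|f|\le h$ and $g\in\mathcal M_L$. It is odd, and there are $0\le a<z_+$ such that, for $z>0$,
$$g=\min\{L(z-a)_+,\,cz,\,h\},\qquad f=\min\Big\{h,\frac{Kg+cz}{K+1}\Big\}\mathbf 1_{\{z>z_+\}}. \tag{15}$$

*Proof.* Rescale so that $L=1$. Given $g$, pointwise minimization yields
$$f={\rm clip}(\bar f)\,\mathbf 1_{\{|\bar f|>\vartheta\}},\qquad\bar f(z)=\frac{Kg(z)+cz}{K+1},$$
where $\vartheta>0$ depends only on $K,\nu,h$. This $f$ is nondecreasing with exactly two jumps $z_-<z_+$. We may restrict to $|g|\le h$, so a minimizer exists by Arzelà–Ascoli.

Lemma 2 applies to any minimizer, and both jumps lie inside ramps. Outside the ramps $f=g$. This means $g=0$ between the jumps and $g={\rm clip}(cz)$ elsewhere.

Conversely, every ramp contains a jump. On a ramp between the jumps, $D=-g$ would be strictly decreasing and could not vanish at both ends. On a ramp to the right of $z_+$, $D$ would be concave and zero at both ends, giving $D\ge0$ and $W\le0$. The left side is symmetric. Two cases remain.

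*Case 1: the jumps lie in different ramps.* The upper ramp starts at some $a\in(z_-,z_+)$, and $g=z-a$ on it. Put $y=z_+-a>0$. The condition $\bar f(z_+)=\vartheta$ gives
$$z_+=z(y):=\big((K+1)\vartheta-Ky\big)/c .$$
On the rest of the ramp, $D(z_++t)=\psi(t)-y$, where
$$\psi(t)=\min\Big\{h,\ \vartheta+\frac{K+c}{K+1}t\Big\}-t,\qquad t\ge0,$$
is concave and does not depend on $y$. The integral of $D\phi$ over the ramp vanishes. Hence $y<\max\psi$, the ramp ends at the largest root $t=T(y)$ of $\psi=y$, and $U(y)=V(y)$, where
$$U(y)=\int_0^y(y-t)e^{zt-t^2/2}dt,\qquad V(y)=\int_0^{T(y)}(\psi(t)-y)e^{-zt-t^2/2}dt,\qquad z=z(y).$$

We claim that $(U-V)'>0$ at every root in $(0,\max\psi)$. Let $U_0$ and $V_0$ be the integrals of the two exponential factors alone. Since $\psi(t)-y\le c(z+t)/(K+1)$, direct integration and integration by parts give
$$V<\frac cK,\qquad V'=-V_0+\frac Kc\int_0^Tt(\psi-y)e^{-zt-t^2/2}dt\le-\frac{V_0}{K+1}<0 .$$
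The density $(y-t)e^{zt-t^2/2}/U$ on $[0,y]$ is log-concave. Its hazard rate is therefore nondecreasing, and it starts at $y/U$. So its mean is at most $U/y\le U_0$, and
$$U'=U_0-\frac Kc\int_0^yt(y-t)e^{zt-t^2/2}dt\ge U_0\Big(1-\frac{KU}c\Big).$$
This is positive when $U=V$, which proves the claim.

The root is thus unique. By symmetry, the lower ramp is the mirror image of the upper one, and their ordering forces $a\ge0$. So Case 1 contains at most one minimizer. It has the form (15), because $z-a\le cz$ at both ends of the upper ramp and $g=\min(cz,h)\le z-a$ beyond it.

*Case 2: one ramp $(z_1,z_2)$ contains both jumps.* Then $z_1<0<z_2$ and $z_2-z_1={\rm clip}(cz_2)-{\rm clip}(cz_1)$, so $c\ge1$. If $g(z_2)<h$, then $D=(cz-g)/(K+1)\le0$ just left of $z_2$, contradicting $W>0$. The same argument applies at $z_1$. Hence $g={\rm clip}(z-a)$ for some $a$.

Suppose $a>0$. Write $a=a_1+a_2$ with $a_1=Ka/(K+c)$, and put $t=z-a_1$ and $h'=h-a_2$. The ramp is $-h'<t<h+a_2$. On it,
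$$\bar f=\frac{K+c}{K+1}t,\qquad D=e(t)+a_2,$$
where $e$ is odd and $e(t)\le\frac{c-1}{K+1}t$ for $t>0$. The jumps are symmetric in $t$, so they lie in $|t|<h'$, and $D\ge0$ for $t\ge h'$. Pairing $t$ with $-t$ gives
$$\int_{-h'}^{h'}e(t)\phi(t+a_1)dt\ge\frac{c-1}{K+1}\int_{-h'}^{h'}t\phi(t+a_1)dt\ge-\frac{(c-1)a_1}{K+1}\int_{-h'}^{h'}\phi(t+a_1)dt .$$
Since $(c-1)a_1/(K+1)<a_2$, the integral of $D\phi$ over the ramp is positive, a contradiction. The case $a<0$ is symmetric. So $a=0$, which is again of the form (15).

*The two cases exclude each other.* In Case 2, $W(0)>0$ says that $U(y_0)<V(y_0)$ at the point $y_0$ with $z(y_0)=y_0$. Any root of $U=V$ then exceeds $y_0$. It would give $a=z(y)-y<0$, which Case 1 forbids. ∎

### B.III. Absence of a time-sharing gain

Call a vector $(b,p,q,d)$ *$L$-admissible* if $Kd+p-2cb+\nu q\ge\min\mathcal J$ for all $K,c,\nu>0$.

**Lemma 4.** Let $\Gamma,b>0$ and $L=b/(\gamma\delta)$. Suppose that $(b,p,q,d)$ is $L$-admissible, with $p\le P_b$, $q\le\kappa$ and $\Delta_\Gamma\ge0$. Then some almost everywhere limit $(f,g)$ of pairs (15) has $f$ feasible, $b':=\mathbb E[Zf]\ge b$, and
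$$\Delta_\Gamma(f,g)\ge(b'-b)^2/\delta .$$
In particular $\Gamma\le\Gamma^\star$. If $P_b\ge\kappa P$, the pairs can be taken with $c>L$.

*Proof.* To moments $(b',p',q',d')$ associate the vector
$$\mathbf o=\big(-b',\ \gamma(p'+\Gamma d')-2bb'/\delta,\ q',\ p'\big),$$
omitting the last entry if $P_b\ge\kappa P$. Let $\mathbf o^0$ correspond to $(b,p,q,d)$. Let $\mathcal S$ collect these vectors over nondecreasing $f$ and $g\in\mathcal M_L$, both bounded by $h$, allowing any $q'\in[\mathbb P[f\ne0],1]$. By Helly's theorem and Fatou's lemma, $\mathcal S$ is compact.

A linear form in $\mathbf o$ with positive coefficients is a positive multiple of some $\mathcal J$. It has $c>L$ when the last entry is omitted. By Lemma 3, it has a single minimizer on the convex hull of $\mathcal S$, and that minimizer comes from a pair (15).

We conclude with a density argument in the style of [15]. Let $\mathbf o^N$ minimize $\sum_ie^{N(o_i-o_i^0)}$ on the hull, and put $x_i=o_i^N-o_i^0$. Then $\mathbf o^N$ minimizes the linear form with coefficients $e^{Nx_i}$, so it comes from a pair (15). Admissibility gives $\sum_ix_ie^{Nx_i}\le0$. Each term is at least $-1/(eN)$, so $x_i\le3/(eN)$.

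Letting $N\to\infty$ along a subsequence gives a limit pair with $\mathbf o\le\mathbf o^0$. This yields feasibility and the two stated inequalities, and (14) gives $\Gamma\le\Gamma^\star$. ∎

### B.IV. Proof of Proposition 1

From now on $\Gamma=\Gamma^\star$.

**Lemma 5.** Let $(f,\eta)$ be a maximizer of (3) with both functions odd and nondecreasing, and put $g=L\eta$ as in (13). Then $g$ is the projection of $f$ onto $\mathcal M_L$, and $f$ jumps from zero at $z_\kappa$.

*Proof.* We have $\Delta_\Gamma(f,g)=0$, so the first claim follows from (14). Feasibility forces $f=0$ on $(0,z_\kappa)$.

Suppose $f(z_\kappa+)=0$. For small $\iota>0$, choose $I=\{z_\kappa<|z|<z'\}$ on which $|f|\le\iota$. Add $\epsilon\,{\rm sign}(z)\mathbf 1_I$ to $f$ and scale down to the original power. To first order in $\epsilon\,\mathbb P[Z\in I]$, $b$ grows at rate at least $z_\kappa-C\iota$, while $d$ grows at rate at most $C\iota$. For small $\iota$ and $\epsilon$, this contradicts (14). ∎

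Take a maximizing sequence in (3) along which $b$, $p$, $q$, $\mathbb E[f\eta]$ and $\mathbb E\eta^2$ converge. The limit has $b^2\ge\delta\sigma^2\Gamma>0$. With $L=b/(\gamma\delta)$, the limiting moments of $(f,L\eta)$ are $L$-admissible, and $\Delta_\Gamma=0$ by (13). Lemma 4 and (14) give a pair $(f^\star,g)$ with $b'=b$ and $\Delta_\Gamma=0$. So $(f^\star,\eta^\star)$ with $\eta^\star=g/L$ is a maximizer.

Pass to the limit in the parameters of (15), in $[0,\infty]$. By Lemmas 5 and 2, $f^\star$ jumps at $z_\kappa$, inside a ramp. This gives (4) with $a<z_\kappa$, $B=h/L$ and $c^\star=\min(1,\lim c/L)>0$. Points with $g=h$ are outside the ramps, so $f^\star=h$ there. This proves item 1.

Item 2 follows from $\Gamma^\star>0$ and $\mathbb E[Z\eta^\star]\le b/L=\gamma\delta$. Item 3 is the last part of Lemma 4. ∎

### B.V. Proofs of Corollaries 1 and 2

*Corollary 1.* Suppose that (5) is a maximizer. The function $g=LX/\tau$ is constant for large $z$, so Lemmas 5 and 2 give $g=f$ there. Hence $g=X$. If $t_x>0$, then $W(0)<0$, contradicting Lemma 2. If $t_x=0$, then $f$ is continuous, contradicting Lemma 5. ∎

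*Corollary 2.* Suppose that such a maximizer exists, and let $g=L\eta$. Replace $f$ by the odd nondecreasing function with the same law of $|f(Z)|$. This does not decrease $b$ or increase $d$, so by (14) we still have a maximizer. Lemmas 5 and 2 give $a\le z_\kappa$ and $f=g=LB$ on $[a+B,\infty)$.

If $LB<h$, add to $f$ a small multiple of a bounded function supported on this half-line, with mean zero and positive correlation with $Z$. Then rescale to the original power. This increases $b$ at first order and changes $d$ at second order, contradicting (14). So $B=h/L$, and
$$P_b\ge2PQ(a+B)\ge P\big(\kappa-\sqrt{2/\pi}\,B\big).$$
Finally, $b^2\ge\delta\sigma^2\Gamma$ gives $1/L\le\sqrt{\delta\Gamma}/((1+\Gamma)\sigma)\le\sqrt\delta/(2\sigma)$. These two bounds contradict the hypothesis. ∎

## Appendix C. From the scalar problem to the precoders

### C.I. Proof of Theorem 1

Enumerate the test functions
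$$\Lambda(z,\xi)=\min_{|f|\le h}\big\{K(f-L\xi)^2+f^2-2czf+\nu\mathbf 1_{\{f\ne0\}}\big\}$$
with positive rational $K,c,\nu,L$. For each of them, the infimum in (6) equals $\min\mathcal J$. Let $\mathcal G_i$ be the event given by Proposition 2 and Lemma 1 for the first $i$ test functions and tolerance $1/i$.

Put $\Gamma=\Gamma^\star+\epsilon$. It suffices to find one $i$ such that, for all large $n$ and all precoders, every regular solution on $\mathcal G_i$ has SINAD below $\Gamma$.

If there is none, choose a violating realization for each $i$. Along a subsequence, the bounded quantities $b$, $\|\mathbf f\|^2/n$, $\|\mathbf f\|_0/n$, $\mathbf f^T\boldsymbol\xi/n$ and $\|\boldsymbol\xi\|^2/n$ converge. By (12) the limit of $b$ is nonzero, and after a sign change of $\mathbf f$ it is positive.

Put $L=b/(\gamma\delta)$ and $d=\lim\|\mathbf f-L\boldsymbol\xi\|^2/n$. By (12) and the algebraic identity behind (13), $\Delta_\Gamma\ge0$. The value $\min\mathcal J$ is continuous in $(K,c,\nu,L)$, since its minimizers are bounded by $h$ and $\mathcal M_L=L\mathcal M_1$. Hence (6) shows that the limiting moments are $L$-admissible. Lemma 4 gives $\Gamma\le\Gamma^\star$, a contradiction. ∎

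### C.II. Proof of Theorem 2

*Regularity.* Here $\mathbf u=\mathbf s-\mathbf H\mathbf x$. The box bounds $\alpha$, and comparison with $\mathbf x=0$ gives $\beta\le\sqrt\delta$. Work on the event $\|\mathbf H\|\le M$. If $\|\mathbf x\|<e^{-\sqrt n}$, then (2) gives $\|\mathbf H^T\mathbf s\|_\infty\le\lambda_1+1$, which has vanishing probability. If $\mathbf x\ne0$, then $\|\mathbf H^T\mathbf u\|\ge1/n$, so $\|\mathbf u\|\ge1/(nM)$.

*Fixed-point relations.* Apply Proposition 2 and Lemma 1 with a slowly vanishing tolerance and a slowly growing family of test functions $\pm\Lambda(z)$. The empirical law of $\mathbf z$ then converges to $\mathcal N(0,1)$, together with its second moment. All limits below are in probability.

Put $\tau=\sqrt{(1+\alpha^2)/\delta}$. The relation $\mathbf u=\mathbf s-\mathbf H\mathbf x$ reads
$$(\beta+\alpha\omega_2)\bar{\mathbf u}=\mathbf s-\alpha\mathbf w .$$
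Take its norm and its inner products with $\mathbf w$ and $\mathbf s$. Using (7) and $\mathbf z^T\bar{\mathbf x}/n=\rho+\omega_1$, we get, up to $o(1)$,
$$\omega_1=\alpha/\tau,\qquad\varsigma=1/\tau,\qquad\mathbf z^T\mathbf x/n=\alpha\omega_2=\delta\tau-\beta .$$
Thus $\varsigma^2=\delta-\omega_1^2+o(1)$, and (12) is asymptotically an equality. Moreover $\boldsymbol\xi=\mathbf x/\tau$ and $\mathbf v=\beta(\mathbf z-\mathbf x/\tau)$, up to $o(\sqrt n)$ in norm.

*Identification of the solution.* By construction, $\beta^\star(z-\eta^\star(z))\in\partial r(\tau^\star\eta^\star(z))$ for all $z$. So at $\mathbf x^\star=\tau^\star\eta^\star(\mathbf z)$, the function $R$ has a subgradient $\mathbf v^\star=\beta^\star(\mathbf z-\mathbf x^\star/\tau^\star)+o(\sqrt n)$. Also,
$$1+\|\mathbf x^\star\|^2/n\to\delta(\tau^\star)^2,\qquad\mathbf z^T\mathbf x^\star/n\to\delta\tau^\star-\beta^\star .$$
Let $\chi$ be the angle between $(\mathbf x/\sqrt n,1)$ and $(\mathbf x^\star/\sqrt n,1)$. Monotonicity of $\partial R$ gives
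$$0\le\frac1n(\mathbf v-\mathbf v^\star)^T(\mathbf x-\mathbf x^\star)=-(\beta-\beta^\star)^2-\delta(\beta\tau^\star+\beta^\star\tau)(1-\cos\chi)+o(1).$$
Since $\beta^\star>0$ and $\tau\ge\delta^{-1/2}$, we get $\chi\to0$. Both vectors are bounded with last entry one, so $\|\mathbf x-\mathbf x^\star\|=o(\sqrt n)$.

*Rounding.* Since $\eta^\star$ is strictly increasing near $z_\kappa$, the selected set differs from $\{j:|z_j|>z_\kappa\}$ in $o(n)$ indices. The map $\varrho$ is bounded and Lipschitz. By item 1 of Proposition 1, $\varrho(\tau^\star\eta^\star(z))=f^\star(z)$ for $z>z_\kappa$.

So the scaling factor in step 3 tends to one, and $\|\mathbf f^{\rm opt}-f^\star(\mathbf z)\|=o(\sqrt n)$. By (12), the SINAD tends to $\Gamma(f^\star,\eta^\star)=\Gamma^\star$. The last assertion of the theorem is the case $c^\star=1$. ∎

### C.III. Proof of Theorem 3

For every $\mathbf f$ and every $A_0>0$,
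$$\frac1{1+{\rm SINAD}(\mathbf f)}\le\frac{\|\mathbf H\mathbf f-A_0\mathbf s\|^2/m+\sigma^2}{A_0^2}.$$
For $\mathbf f=\mathbf f^{\rm opt}$, the gain $A$ tends to $A^\star=\mathbb E[Zf^\star]/(\delta\tau^\star)>0$. The inequality is asymptotically tight for $A_0=A^\star(1+\Gamma^\star)/\Gamma^\star$.

The update only shrinks entries, so it preserves feasibility. On $\|\mathbf H\|\le M$, it lowers $\|\mathbf H\mathbf f-A_0\mathbf s\|^2$ by at least
$$2\epsilon_1\sum_j(f_je_j)_+-\epsilon_1^2M^2nP .$$
It therefore suffices to show that $\sum_j(f_je_j)_+\ge c_0n$ with probability tending to one.

Since $f^\star$ jumps and $\eta^\star$ does not, $\|\mathbf P_{\mathbf x}^\perp\mathbf f\|^2\ge c_0n$ with probability tending to one. Fix a tuple with this property and with $\|\mathbf H-\mathbf G\|\le2M$; by (8), the tuple determines $\mathbf H-\mathbf G$. Draw $\mathbf G\sim\mathbb G_{\mathbf t}$ and condition on $\mathbf G\mathbf f$. Then, in law,
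$$\mathbf e=\mathbf e_0+\sigma_0\boldsymbol\Pi\mathbf g,\qquad\sigma_0=\|\mathbf P_{\mathbf u}^\perp(\mathbf H\mathbf f-A_0\mathbf s)\|/\sqrt n,$$
where $\mathbf e_0$ is fixed, $\mathbf g$ is standard Gaussian, and $\boldsymbol\Pi$ projects onto $\{\mathbf x,\mathbf f\}^\perp$. Outside an exponentially unlikely event, $c_0\le\sigma_0\le C$ and $\|\mathbf e_0\|\le C\sqrt n$.

A fixed positive fraction of the indices then have $|f_j|\ge c_0$, $|e_{0j}|\le C$ and $\Pi_{jj}\ge1/2$. So $\sum_j(f_je_j)_+$ has conditional mean at least $c_0n$. It is $C\sqrt n$-Lipschitz in $\mathbf g$, so it falls below half of that bound with exponentially small probability. Taking this exceptional set as $\mathcal B_{\mathbf t}$ in Proposition 2 completes the proof. ∎

## References

[1] X. Ma, A. Kammoun, M.-S. Alouini and T. Y. Al-Naffouri, "Performance analysis of joint antenna selection and precoding methods in multi-user massive MISO," arXiv:2409.04924.

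[2] A. Bereyhi, M. A. Sedaghat, R. R. Müller and G. Fischer, "GLSE precoders for massive MIMO systems: Analysis and applications," arXiv:1808.01880.

[3] X. Ma, A. Kammoun, M.-S. Alouini and T. Y. Al-Naffouri, "Asymptotic analysis of one-bit quantized box-constrained precoding in large-scale multi-user systems," arXiv:2502.02953.

[4] Z. Wu, J. Ma, Y.-F. Liu and B. Clerckx, "An AMP-based asymptotic analysis for nonlinear one-bit precoding," arXiv:2601.13214.

[5] Z. Wu, J. Ma, Y.-F. Liu and A. L. Swindlehurst, "Asymptotic SEP analysis and optimization of linear-quantized precoding in massive MIMO systems," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[6] D. Bean, P. J. Bickel, N. El Karoui and B. Yu, "Optimal M-estimation in high-dimensional regression," *Proc. Natl. Acad. Sci.*, vol. 110, 2013.

[7] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," arXiv:1903.10603.

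[8] B. Tan, A. Yang and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432.

[9] A. B. Owen, "A robust hybrid of lasso and ridge regression," *Contemp. Math.*, vol. 443, 2007.

[10] M. Pilanci, M. J. Wainwright and L. El Ghaoui, "Sparse learning via Boolean relaxations," *Math. Program.*, vol. 151, 2015.

[11] A. Maillard, G. Ben Arous and G. Biroli, "Landscape complexity for the empirical risk of generalized linear models," in *Proc. Mathematical and Scientific Machine Learning*, 2020.

[12] K. Asgari, A. Montanari and B. Saeed, "Local minima of the empirical risk in high dimension: General theorems and convex examples," arXiv preprint, 2025.

[13] P. C. Bellec, "Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference," arXiv:2501.02624.

[14] H. Federer, *Geometric Measure Theory*. Springer, 1969.

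[15] K. J. Arrow, E. W. Barankin and D. Blackwell, "Admissible points of convex sets," in *Contributions to the Theory of Games II*. Princeton Univ. Press, 1953.
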